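# Local Optima among Convex Keep-Out Zones Are Hard to Compute: High-Accuracy Lower Bounds for a Fixed Multi-rotor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive convexification rests on the expectation that a locally optimal trajectory is cheap to compute. We show that this fails in the worst case for the minimum-fuel multi-rotor problem used to demonstrate the SCvx-fast algorithm. The vehicle is one fixed double integrator in three dimensions. The keep-out zones are static convex polytopes, which may overlap and are enforced at the sample times. Tolerances are written in binary and may be exponentially small. We prove four results, each with a feasible trajectory supplied. i) Finding a point close to any local optimum is NP-hard. ii) Finding a trajectory that passes the stopping test of SCvx-fast, and uses no more fuel than the supplied one, is PLS-hard. iii) Predicting where SCvx-fast stops is PSPACE-hard. iv) Unconditionally, SCvx-fast and every other descent method that moves along feasible segments can need $2^n$ steps to pass that test on inputs of size polynomial in $n$. The first result uses gaps of zero width between zones. The other three use gaps of positive width.

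## 1 Introduction

Globally optimal motion planning among polyhedra in three dimensions is NP-hard [7]. Onboard guidance therefore settles for a local optimum, and usually seeks it through a sequence of convex programs. Each of these can be solved at a cost polynomial in the problem size and in $\log(1/\varepsilon)$. A real-time guarantee would need a bound of the same kind for the whole sequence.

For convex keep-out zones, Mao and Açıkmeşe [1], building on [2], proposed SCvx-fast. It projects the current trajectory onto each zone and replaces the zone by a supporting half-space. Its iterates are feasible and its cost never increases. The convex feasible set algorithm [3] and the convex-concave procedure [4] share these properties. Recent work develops biconvex [5] and semidefinite [6] approaches. The convergence statements in [1, 2, 3] are asymptotic. They leave open whether any method reaches a local optimum in polynomial time.

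Local optimization is known to be hard for other problem classes. Finding a local minimizer of a quadratic program is NP-hard [8], and finding a KKT point is CLS-complete [9]. Hardness persists with two negative eigenvalues [10]. In two dimensions, stationarity problems are hard when the objective is given by a circuit or a Turing machine [11, 12, 13]. In these reductions the objective is designed for the purpose. Collision avoidance offers much less freedom: the cost is convex and fixed, the dynamics are linear and fixed, and each obstacle constraint involves one position in $\mathbb R^3$.

In this paper we show that the obstacles alone suffice. Near a periodic burn–burn–coast maneuver, the fuel cost makes the coasting steps rigid and leaves the burns almost free. The trajectory then behaves as a linkage that carries three real numbers, and polytopes can make it compute with them. For one fixed vehicle, our contributions are:

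- **Hardness of stationarity.** It is PLS-hard to pass the stopping test of [1] without using more fuel than a given feasible trajectory (Theorem 4.1a).
- **Lower bounds for the iteration.** Its stopping point is PSPACE-hard to predict, and reaching it can take $2^n$ successions on inputs of size polynomial in $n$. Both statements hold for every choice of supporting planes (Theorem 4.1b, c).
- **Hardness of local optimality.** If gaps of zero width are allowed, it is NP-hard to approximate any local optimum, with no condition on its fuel (Theorem 4.2).

These are worst-case statements about the sampled formulation used in [1]. Our zones overlap, and the vehicle crosses them between samples. The features and tolerances are exponentially small. A lower bound on successions needs a small tolerance, because the test with tolerance $\varepsilon$ is passed within $J(z^0)/\varepsilon$ successions, where $J(z^0)$ is the initial cost. We do not impose the constraint qualifications of [1]. Its rank condition cannot hold with more than three position obstacles.

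Several ideas are borrowed. Storing bits in real coordinates appears in [7, 14, 15], and undoing a computation is due to Bennett [16]. Axis-parallel embeddings of local search appear in [11, 17], and error-tolerant simulation of piecewise linear circuits in [9]. The use of homogeneity in Theorem 4.2 follows [8]. To our knowledge, the linkage and the three-register mechanism of Section 3 are new.

Section 2 states the problem. Section 3 builds the instances, Section 4 analyzes them, and Section 5 concludes.

## 2 Problem Formulation

We use the multi-rotor model of [1, Section 5], with unit time step, gravity $g=(0,0,-8)$ and fixed limits. Norms are Euclidean unless marked otherwise.

**Problem 2.1 (Minimum-fuel obstacle avoidance).** The input is a horizon $N$ in unary, rational states $(p_0,v_0)$ and $(p_N,v_N)$, and rational full-dimensional convex polytopes $O_j\subset\mathbb R^3$. Minimize $J=\sum_{i=0}^{N-1}\|u_i\|$ subject to

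$$p_{i+1}=p_i+v_i+\tfrac12(u_i+g),\qquad v_{i+1}=v_i+u_i+g,$$

$$\|u_i\|\le16,\qquad (u_i)_3\ge\|u_i\|\cos30^\circ,\qquad \|v_i\|\le100,\qquad p_i\notin\operatorname{int}O_j .$$

We write $z$ for a trajectory. The distance between two trajectories is the largest distance between corresponding positions.

Let $z$ be feasible, and let $\pi_{ij}$ be the projection of $p_i$ onto $O_j$. *Project-and-convexify* replaces the obstacle constraint by $n_{ij}\cdot(p_i'-\pi_{ij})\ge0$. Here $n_{ij}$ is an outward unit normal of $O_j$ at $\pi_{ij}$. It points along $p_i-\pi_{ij}$ if that vector is nonzero, and is an arbitrary outward normal otherwise. The resulting convex set $F_z$ contains $z$ and consists of feasible trajectories. A succession of SCvx-fast minimizes $J$ over $F_z$.

We call $z$ **$\varepsilon$-stationary** if, for some choice of normals,

$$J(z)-\min_{F_z}J\le\varepsilon .$$

This is the stopping test of [1]. Every local optimum passes it with $\varepsilon=0$.

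A **descent chain** is a sequence $z^0,z^1,\dots$ in which every segment $[z^k,z^{k+1}]$ is feasible and $J(z^k)\le J(z^0)$ for all $k$. The iterates of SCvx-fast form one.

PLS is the class of polynomial local search problems [18]. We use the PLS-complete problem ITER [19, 11]. Its input is a circuit $C$ mapping $\{1,\dots,2^n\}$ to itself with $C(1)>1$. A solution is a $v$ with $C(v)<v$, or with $C(C(v))=C(v)>v$. Call $v$ *live* if $C(v)>v$. If $v$ is live and $C(v)$ is not, then one of the two is a solution.

Finding the first non-live point on the orbit of $1$ is PSPACE-hard (cf. [20]). To see this, let $C$ advance a polynomial-space machine by one step and increment a clock stored in the leading bits, until the clock is full.

**Lemma 2.1 (Four step sizes).** *From $C$ one can compute in polynomial time an integer $\ell$, a set $D$ of four positive integers, circuits for a set $A$ of integers and a map $\Del:A\to D$, and a point $a_0\in A$. Every $a\in A$ satisfies $\max D<a<2^\ell-\max D$. Join $a\in A$ to $a+\Del(a)$ if the latter lies in $A$, and otherwise call $a$ a sink. Then:*

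1. *This graph is a forest with one sink per tree, and every sink yields a solution of ITER.*
2. *The sink in the tree of $a_0$ yields the first non-live point on the orbit of $1$.*
3. *For $C(v)=\min(v+1,2^n)$ and $n\ge2$, this sink is at distance at least $2^n$ from $a_0$.*

*Proof.* The states are the triples $(i,j,0)$ with $i$ live and $i\le j<C(i)$, and the triples $(i,j,1)$ with $j$ live and $1\le i<j$.

From $(i,j,0)$, increase $j$ by one, and set the last entry to $1$ if $j$ reaches $C(i)$. From $(i,j,1)$, increase $i$ by one, and set the last entry to $0$ if $i$ reaches $j$. The result is a state unless it is $(i,C(i),1)$ with $C(i)$ not live.

Encode $(i,j,\varphi)$ as $2i+\varphi+2^{n+2}j$, and let $a_0$ encode $(1,1,0)$. The increments lie in $D=\{1,2,2^{n+2},2^{n+2}+1\}$, and $\ell=2n+4$ suffices. Every state has at most one successor, whose code is larger. This gives the forest structure. The walk from $a_0$ follows the orbit of $1$, and in case 3 it has $2(2^n-2)$ edges. ∎

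## 3 The Construction

### 3.1 Register Programs

A *program* acts on three real registers $S=(x,y,t)$. It is a list of instructions of two kinds, with rational data.

- A *shear* adds $f=f_0+\alpha\max(f_1,0)$ to one register. Here $f_0$ and $f_1$ are affine functions of the other two registers.
- A *test* changes nothing. It lists full-dimensional convex polyhedra in $\mathbb R^3$, called *zones*.

We run two programs $\Pi_1,\Pi_2$ separately on the same input. The first instruction of $\Pi_1$ is a test, called the *entry test*. Fix a tolerance $\sigma>0$ and a bound $X$.

An input is **accepted** if, at every test, the register vector is within $\sigma$ of a point outside the interiors of all zones of that test. A facet of a zone is **near** if it is within $\sigma$ of the register vector. A run is **regular** if $|f_1|\ge\frac12$ at every shear with $\alpha\ne0$.

A direction $d\in\mathbb R^3$ is **free** at an input if

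$$d_1+d_2\ge1,\qquad |d_3|\le1,\qquad \|d\|_\infty\le X, \tag{1}$$

and the following holds at every test that has a near facet. The run is regular up to that test, and the derivative of the register vector along $d$ has nonnegative inner product with the outward normal of each near facet.

### 3.2 Circuit Evaluation

Call two of the registers $m$ and $w$. A *move* has one or two thresholds, and its *digit* $e$ is the number of thresholds below $m$. The $j$-th move has a forward and a backward form:

$$\text{forward: }\ w\leftarrow w+Z_je,\quad m\leftarrow m+L_j(e);$$

$$\text{backward: }\ m\leftarrow m-L_j(e),\quad w\leftarrow w-Z_je+h_j(e).$$

Updates of $w$ read $e$ from $m$. Updates of $m$ read $e$ from $w$, using the thresholds $Z_j/2$ and $3Z_j/2$. We replace each jump by a linear ramp on an interval of radius $1$. Each update is then at most four shears.

A *routine* performs its moves forward, and then backward in reverse order. Take $Z_j=10^jZ_0$, where $Z_0\ge1$ bounds the initial $|w|$ plus $\sum_j\max|h_j|$. The part of $w$ other than $Z_je$ then has magnitude below $Z_j/4$ whenever $e$ is read from $w$.

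Suppose that $m$ is at least $3/2$ from the thresholds at each forward move. Then the run is regular and every move is locally a translation. The net effect is to add $\sum_jh_j(e_j)$ to $w$.

Let $H:\{0,\dots,2^\ell-1\}\to\mathbb Z$ be given by a NAND circuit with at most $G$ gates. By binary expansion, we may take $H$ to be an affine function of the gate values. Put $\Lambda=10^{G+3}$ and $X=2^\ell\Lambda$. We need two routines.

**Lock.** Move $j=1,\dots,\ell$ has threshold $\theta_j=\Lambda(2^{\ell-j}-\frac12)$, with $L_j(e)=-\Lambda2^{\ell-j}e$ and $h_j=0$. Before forward move $j$, test the *digit zone* $\{t\le2,\ |m-\theta_j|\le2\}$. After the last forward move, test the two *lock zones* $\{t\le2,\ \pm m\ge10\}$.

**Eval$(H)$.** This routine has no tests. Order the gates topologically, and give gate $k$ the weight $W_k=\Lambda10^{-k}$. The first $\ell$ moves have the thresholds $\theta_j$. They are followed by one move per gate, with thresholds $W_k/2$ and $3W_k/2$. The value of the gate is $1$ exactly when its digit is below $2$.

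Each $L_j$ removes the digit just read, multiplied by its weight ($\Lambda2^{\ell-j}$ or $W_k$). If the corresponding input bit or gate value is $1$, it also adds $W_{k'}$ for every wire leading from it to a gate $k'$. Choose the $h_j$ to sum to $-\Lambda H$.

**Lemma 3.1 (Evaluation).** *Run Lock and then Eval$(H)$ from $|w|\le X$ and $m=\Lambda a+\xi$, where $a$ is a nearest integer to $m/\Lambda$.*

1. *If $t\le1.9$ and the tests are passed with tolerance $0.01$, then $0\le a<2^\ell$ and $|\xi|\le10.1$.*
2. *If $0\le a<2^\ell$ and $|\xi|\le30$, the run is regular and every move is locally a translation. The digit zones are at distance more than $100$, and the lock test sees $m=\xi$. The net effect is $w\leftarrow w-\Lambda H(a)$.*

*Proof.* In case 1, the digit tests keep $m$ at least $1.99$ from each threshold. The forward moves therefore subtract an integer multiple of $\Lambda$ lying in $[0,X)$. The lock test bounds the remainder.

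In case 2, Lock reads the binary digits of $a$. During Eval, induction gives

$$m=\Lambda\cdot(\text{unread part of }a)+\sum_{k\text{ unread}}W_ke_k+\xi,$$

where $e_k\in\{0,1,2\}$ counts the input wires of gate $k$ already found to carry $1$. The terms below weight $\Lambda$ total less than $\Lambda/3$ in magnitude. Those below weight $W_k$ total less than $W_k/3$. Hence every digit is read correctly, far from its thresholds. ∎

### 3.3 An Escapement

We now build a mechanism that locks $x$ when $t$ is low and locks $y$ when $t$ is high. The two registers can then advance only alternately, along the forest of Lemma 2.1.

Let $H_1=\Del$ and $H_2=0$ on $A$, and let both equal $-2^{\ell+1}$ off $A$. Use a common $\Lambda$, and set $\sigma=0.01$. The entry test consists of six half-spaces, which leave the box

$$0\le x,y\le X,\qquad |t|\le4 .$$

After the entry test, $\Pi_1$ forms $(m,w)=(x,y-x)$ by one shear. It runs Lock and Eval$(H_1)$, and ends with the *comb test*. The zones of this test depend only on $(w,t)$. They are:

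- the *ramp* $\{t\le1,\ w\ge t-8\}$;
- five *teeth*, the closures of the components of $\{-3<t<1,\ w<-12\}$ after removal of the *inlets* $\{|w+\Lambda\delta-10|\le4-t\}$, $\delta\in D$.

Each tooth is convex. The gap $-12\le w\le t-8$ between the last tooth and the ramp is the *outlet*. In $(w,t)$ coordinates, the outward normals are as follows.

| Facet | Outward normal |
|---|---|
| tops, at $t=1$ | $(0,1)$ |
| bottoms, at $t=-3$ | $(0,-1)$ |
| sides of an inlet | $(\pm1,-1)$ |
| sides of the outlet | $(1,0)$ and $(-1,1)$ |

The program $\Pi_2$ is the mirror image, without the entry test. It exchanges $x$ and $y$, replaces $t$ by $-t$ in all zones, and uses $H_2$.

Write $x=\Lambda a+\xi$ and $y=\Lambda b+\upsilon$ with nearest integers $a,b$, and put $o=\upsilon-\xi$. When part 2 of Lemma 3.1 applies, the two combs see

$$w_1=y-x-\Lambda H_1(a),\qquad w_2=x-y-\Lambda H_2(b).$$

Thus $w_1\equiv o$ and $w_2\equiv-o$ modulo $\Lambda$.

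**Lemma 3.2 (Accepted inputs).** *Let $S$ be an accepted input in the box.*

1. *If $t\le0.9$, then $a\in A$ and $w_1\le t-7.9$. If also $t\ge-2.9$, then either $b=a+\Del(a)$ and $-12.1\le o\le t-7.9$, or $b\in a+\Del(a)-D$ and $3\le o\le17$.*
2. *If $t\ge-0.9$, then $b\in A$ and $w_2\le-t-7.9$. If also $t\le2.9$, then either $a=b$ and $-12.1\le-o\le-t-7.9$, or $a\in b-D$ and $3\le-o\le17$.*
3. *If $t=0$, then $a,b\in A$ and $b\in\{a,\,a+\Del(a)\}$.*

*Proof.* For $t\le0.9$, both parts of Lemma 3.1 apply to $\Pi_1$. The ramp gives $w_1\le t-7.9$. This forces $a\in A$, since otherwise $w_1\ge X$. For $t\ge-2.9$, the teeth confine $w_1$ to the outlet or an inlet, up to the tolerance. This proves part 1, and part 2 is its mirror image. For part 3, use part 1 if $o<0$ and part 2 if $o>0$. ∎

**Lemma 3.3 (No spurious stops).** *Let $S$ be an accepted input in the box. Unless $t<0$ and $a$ is a sink, there is a free direction at $S$.*

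*Proof.* Apart from the entry test, a facet of $\Pi_1$ can be near only if $t\le2.01$. In that case Lemmas 3.1 and 3.2 give $|\xi|\le28$ and $0\le a<2^\ell$. So $\Pi_1$ is regular, no digit zone is near, and the derivative of $(m,w,t)$ at these tests is $(d_1,d_2-d_1,d_3)$. The mirror statement holds for $\Pi_2$.

By Lemma 3.2 and the bounds on $A$, the facets $x=X$ and $y=X$ are never near. All directions below have $d_1,d_2\ge0$, which takes care of $x=0$ and $y=0$.

If neither lock facet $m=10$ is near, then $d=(1,1,0)$ is free. It fixes $w_1$, $w_2$ and $t$, and moves away from the facets $m=-10$.

Suppose next that the facet $m=10$ of $\Pi_1$ is near. Then $|\xi-10|\le0.01$ and $t\le2.01$. We take $d=(0,1,d_3)$, which is parallel to that facet.

**Case 1: $t\le-2.5$.** No facet of $\Pi_2$ is near. If $t\le-3.25$ or $w_1\ge-11.5$, no tooth is near, and $d_3=1$ works. Otherwise neither the ramp nor the floor $t=-4$ is near, and $d_3=-1$ works.

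In the remaining cases $|t|\le2.5$. Thus no bottom is near, and $3\le|o|\le17$.

**Case 2: $t>-2.5$ and $o>0$.** Here $\upsilon>12.9$, so Lemma 3.1 applied to $\Pi_2$ forces $t<-1.9$. The only facet of $\Pi_2$ that can be near is a lock facet at $t=-2$. Its outward normal points toward decreasing $t$. In the first comb, only inlet sides can be near. Thus $d_3=-1$ works.

**Case 3: $t>-2.5$ and $o<0$.** Here $|\upsilon|\le7.1$, so no lock zone of $\Pi_2$ is near. Take $d_3=1$.

The velocity in the first comb is $(1,1)$. Its inlet sides are not near, because $w_1\equiv o$. The velocity is compatible with every other facet of $\Pi_1$ that can be near.

The velocity in the second comb, in its own coordinates, is $(-1,-1)$. This is compatible with the inlet sides. The outlet sides are not near, because $w_2\equiv-o$.

It remains to exclude a near top of the second comb, which requires $|t+1|\le0.01$. Lemma 3.2 then gives $b=a+\Del(a)$ and $8.8\le-o\le12.1$. Since $a$ is not a sink, $b\in A$ and $w_2=-\Lambda\Del(a)-o$. This is within $2.1$ of the center of an inlet, whose half-width at the top is $3$. So no top is near.

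Finally, if the facet $m=10$ of $\Pi_2$ is near, we use the mirror argument. In its last step $a=b\in A$ and $w_1=-\Lambda\Del(a)+o$, which is again well inside an inlet. ∎

### 3.4 Flying a Program

We now turn any pair of programs into an instance of Problem 2.1. The parameters are a scale $\eta$, a clearance $\omega\ge0$, a bias $\tau$ and an integer $M$. They are fixed at the end of this section.

Append $M$ *idle* tests, which have no zones, to each program. Each instruction becomes one *stage*. Order the stages in time as $\Pi_2$ reversed, followed by $\Pi_1$. Let $K$ be the number of stages and $k_*$ the index of the entry stage. Put $N=3K+2$ and $i_*=3k_*-2$.

**The nominal trajectory.** Let $\kappa_0,\kappa_1,\dots$ repeat the pattern $1,1,0,-1,-1,0$. Step $i$ is a *coast* if $\kappa_i=0$, and a *burn* otherwise. The nominal thrust is $\bar u_i=0$ on coasts and $\bar u_i=(5\kappa_i,0,12)$ on burns. To the burn $i_*$ we add $\tau h$, where

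$$h=(12,12,-5\kappa_{i_*})\ \perp\ (5\kappa_{i_*},0,12).$$

Start from $\bar p_0=0$ and $\bar v_0=(-5,80,-4)$. This defines the nominal trajectory $\bar z$, and its endpoints are the boundary data. Its speed stays below $90$, and its burns satisfy the thrust limits with a fixed margin.

For any trajectory, let $q_i$, $\delta v_i$ and $\delta u_i$ be the deviations of position, velocity and thrust from $\bar z$. Put $c_i=q_i+\delta v_i/2$ and $c_{-1}=0$. The dynamics and boundary conditions are equivalent to

$$q_i=\tfrac12(c_{i-1}+c_i),\qquad \delta v_i=c_i-c_{i-1},\qquad \delta u_i=c_{i-1}-2c_i+c_{i+1},$$

with $c_{-1}=c_0=c_{N-1}=c_N=0$.

Stage $k$ contains the coast $3k-1$, whose thrust we call $r$. Let $c^-,c^+$ denote $c_{3k-2},c_{3k}$, and let $q,q'$ denote $q_{3k-1},q_{3k}$. For stages of $\Pi_2$, take both pairs in reverse order. Then

$$4q=3c^-+c^+-r,\qquad 4q'=c^-+3c^+-r. \tag{2}$$

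**The rooms.** We confine each $q_i$ to a subset of $[-1,1]^3$, called its *room*. To *pin* a coordinate is to restrict it to $[-\omega,\omega]$.

Each stage has a vector of units $\mu$, and its *reading* is $\tilde S=(3q_j/(2\mu_j))_{j=1}^3$. The first stage of $\Pi_1$ has $\mu=(\eta,\eta,\eta)$. The first stage of $\Pi_2$ has $\mu=-(\eta,\eta,\eta)$. The rooms and the later units are defined as follows.

- The nodes $q_{3k+1}$ between stages, $1\le k<K$, are pinned in all coordinates.
- In a test stage, $q'$ is pinned and $\tilde S$ must avoid the interiors of the zones. The next units are $\mu/3$.
- In a stage that adds $f$ to register $j$, the other two coordinates of $q'$ are pinned. We require $|q_j-\hat f(q)|\le\omega$, where $\hat f(q)=-\frac34\mu_jf(\tilde S)$. For the next units, multiply $\mu_j$ by $3$ and the other two by $1/3$.

The **input** $S$ of a trajectory is the reading of its entry stage. By (2), a trajectory is determined by its input, its coast thrusts, its pinned coordinates and the differences $q_j-\hat f(q)$. If all of these except the input vanish, we call the trajectory **ideal**.

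An ideal trajectory executes the programs. In a coordinate where $q'$ is pinned, (2) gives $c^+=-c^-/3$ and $q=2c^-/3$. In a sheared coordinate it gives $c_j^+=4\hat f-3c_j^-$. The next stage starts from $-c^+$. By induction, the numbers $c^-_j/\mu_j$ are the registers at every stage.

**The obstacles.** Each room is the complement of the interiors of finitely many convex polyhedra. For a shear, $\hat f$ is a maximum or a minimum of two affine functions. Hence one forbidden side is a convex wedge and the other is a union of two half-spaces. Six further half-spaces cut out $[-1,1]^3$.

Intersect these polyhedra with $[-35,35]^3$, discard any with empty interior, and translate by $\bar p_i$. These are the obstacles. The translated cubes are disjoint, because $\bar z$ advances by at least $80$ per step.

Every feasible trajectory has node $i$ in room $i$. Indeed $q_0=0$, $q_1=\delta u_0/2$, $\|\delta u_i\|\le30$, and

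$$q_{i+1}=2q_i-q_{i-1}+\tfrac12(\delta u_{i-1}+\delta u_i).$$

By induction, $\|q_{i+1}\|_\infty\le33$. So node $i+1$ is interior to its own cube, and must lie in its room.

**The parameters.** A **variation with rate $d$** is a direction $\dot z$ that respects the dynamics and boundary data and has the following properties. It fixes all coast thrusts and pinned coordinates, and changes the input at rate $d$. In each shear stage, $\dot q_j$ is the derivative of one of the two affine pieces of $\hat f$.

Let $\varrho$ be the sum of $\|r\|$ over all coasts. Choose an integer $B$ such that:

- **(B1)** $B$ exceeds $X$, $1/\sigma$, the magnitudes of all program coefficients, and $1/|\alpha|$ for each nonzero $\alpha$. In non-idle stages, $\eta/B\le|\mu_j|\le B\eta$ and each $\hat f$ is $B$-Lipschitz.
- **(B2)** If $\|S\|_\infty\le X$, the ideal trajectory has $\|c_i\|\le B\eta$. Every feasible trajectory with input $S$ has each $c_i$ within $B(\varrho+\omega)$ of its ideal value.
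- **(B3)** Every variation with $\|d\|_\infty\le X$ has $\|\dot c_i\|\le B\eta$.

Such a $B$ can be computed in polynomial time. Solving (2) stage by stage composes polynomially many non-idle maps. Their Lipschitz constants have polynomial bit length and do not depend on $\eta$, and their constant terms are proportional to $\eta$. Idle stages contract by a factor of $3$, so $B$ does not depend on $M$.

We also take $B$ larger than a sufficiently large absolute constant. All $O(\cdot)$ constants below are absolute. Set, in this order,

$$\tau=B^{-6},\qquad M=\lceil\log_3(B^2/\tau)\rceil,\qquad \eta_0=\frac{\tau}{NB^3}.$$

We allow any $0<\eta\le\eta_0$, and either $\omega=\tau\eta/N$ or $\omega=0$. Finally, put $\rho=\tau\eta/(NB^2)$.

## 4 Complexity Analysis

### 4.1 Fuel Estimates

Let $\lambda_i=\bar u_i/\|\bar u_i\|$ on burns and $\lambda_i=(0,0,12/13)$ on coasts. Put

$$R_i=\|u_i\|-\lambda_i\cdot u_i\ge0.$$

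On a coast with thrust $r$, the Cauchy–Schwarz inequality gives

$$R_i\ge\tfrac1{13}\|r\|,\qquad R_i\ge\tfrac5{13}|r_1|. \tag{3}$$

On a burn, $R_i$ and its gradient vanish at $\bar u_i$, and its Hessian is bounded nearby.

**Lemma 4.1 (Fuel identity).** *For a fixed vector $\gamma=\tau h/13+O(\tau^2)$,*

$$J(z)-J(\bar z)=\sum_iR_i-\frac{10}{13}\sum_{k=0}^K(-1)^k(q_{3k+1})_1+\gamma\cdot\delta u_{i_*}. \tag{4}$$

*Proof.* The left side equals $\sum_iR_i+\sum_i\lambda_i\cdot\delta u_i$. We have $\lambda_i=(5\kappa_i,0,12)/13$, except for a correction $\gamma$ of the stated form at $i_*$. The boundary conditions give $\sum_i\delta u_i=0$. Since $\kappa_{i-1}+\kappa_{i+1}=\kappa_i$, summation by parts gives

$$\sum_i\kappa_i\,\delta u_i=-\sum_i\kappa_ic_i=-2\sum_{k=0}^K(-1)^kq_{3k+1}.\qquad∎$$

All nodes in the middle sum of (4) are pinned, except for the two *end terms* $k=0$ and $k=K$.

**Lemma 4.2 (Rigidity).** *Let $z$ be feasible, with input $\|S\|_\infty\le X$ and $J(z)\le J(\bar z)+\tau B^2\eta$. Then $\|c_i\|\le2B\eta$, all readings in non-idle stages are within $O(B^{-2})$ of their ideal values, and $S$ is accepted.*

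*Proof.* An end term equals $\pm\frac5{13}c_1^+$, where $c_1^+$ is the first coordinate of $c^+$ in the last idle stage of that program. In idle stages, (2) gives $c^+=(r-c^-)/3+O(\omega)$. Thus this last $c^+$ is a sum of three parts:

- the idle coast thrusts, with coefficients of magnitude at most $1/3$;
- a vector of norm at most $3^{-M}B(\eta+\varrho+\omega)$;
- an error $O(\omega)$.

By the second bound in (3), the first part cancels at most one third of the corresponding terms $R_i$. Using (4), (B2) and the first bound in (3), we obtain

$$J(z)-J(\bar z)\ge\tfrac2{39}\varrho-O\big(N\omega+\tau B(\eta+\varrho+\omega)\big).$$

Since $N\omega\le\tau\eta$ and $\tau B$ is small, $\varrho=O(\tau B^2\eta)$. By (B2), the $c_i$ are within $O(\eta/B^3)$ of their ideal values. By (B1), the readings are within $O(B^{-2})$ of theirs, and this is less than $\sigma/2$. The readings at tests avoid the interiors of the zones, so $S$ is accepted. ∎

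**Lemma 4.3 (Fuel decrease).** *Suppose $\|c_i\|\le2B\eta$ for all $i$, and let $\dot z$ be a variation whose rate $d$ satisfies (1). Then $J(z+s\dot z)\le J(z)-s\tau\eta$ for $0\le s\le1$.*

*Proof.* We differentiate (4) along the segment. The coast terms and the pinned terms are constant. The end terms change at rate $O(3^{-M}B\eta)$, and the burn terms at rate $O(NB^2\eta^2)$. Both rates are $O(\tau\eta/B)$.

At the entry stage, $(\dot c_{i_*-1},\dot c_{i_*},\dot c_{i_*+1})=(-\eta d,\ \eta d,\ \eta d/3)$. Hence $\dot u_{i_*}=-\frac83\eta d$. By (1), $h\cdot d\ge7$. The total rate is therefore at most

$$-\tfrac{56}{39}\tau\eta+O(\tau\eta/B)\le-\tau\eta.\qquad∎$$

**Lemma 4.4 (Free directions survive convexification).** *In the setting of Lemma 4.2, suppose there is a free direction at $S$. If $\omega=0$, suppose also that both runs are regular. Then, for every choice of normals,*

$$J(z)-\min_{F_z}J\ge\tau\rho/B .$$

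*Proof.* Let $d$ be free. We build a variation with rate $d$ such that

$$\nu\cdot\dot q_i\ge0\quad\text{for the outward normal }\nu\text{ of every obstacle facet within }\rho\text{ of node }i. \tag{5}$$

Since $\|q_i\|\le2B\eta$, only facets that come from pins, shears and tests matter. Pinned coordinates do not move. We treat the other facets stage by stage, in program order.

Consider a shear at which $\alpha=0$, or at which the ideal run has $|f_1|\ge\frac12$. Let $\dot q_j$ follow the active piece of $\hat f$. By Lemma 4.2 and (B1), the same piece is active at $z$. The facets of any other piece are at distance at least a constant times $\eta/B^3$, which exceeds $\rho$. The motion is parallel to the remaining facets.

At any other shear we have $\omega>0$. If $q_j\le\hat f(q)$, the upper obstacles are at distance at least $\omega/(2B)>\rho$. Take for $\dot q_j$ the larger of the derivatives of the two pieces. This gives (5) for all lower facets. If $q_j>\hat f(q)$, take the smaller derivative, and argue symmetrically.

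At a test, a facet within $\rho$ of the node corresponds to a near facet of a zone, by Lemma 4.2 and (B1). Since $d$ is free, the run is regular up to this test. So our variation agrees up to this stage with the derivative of the ideal trajectory, and (5) follows from the definition of a free direction.

Now take $s=\rho/(B\eta)$. By (B3), each node moves by at most $\rho$. The half-space of an obstacle at distance at least $\rho$ is therefore respected. For a closer obstacle, $n_{ij}$ is a nonnegative combination of the normals of the facets containing $\pi_{ij}$, so (5) applies.

Coast thrusts are unchanged. The burn and speed limits hold because all deviations are $O(B\eta)$. Hence $z+s\dot z\in F_z$, and Lemma 4.3 completes the proof. ∎

### 4.2 Stationary Trajectories

**Theorem 4.1 (Hardness of stationarity).** *Consider inputs consisting of an instance of Problem 2.1, a rational feasible trajectory $z^0$, and a rational $\varepsilon>0$ in binary.*

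**(a)** *It is PLS-hard to find a point within $\varepsilon$ of an $\varepsilon$-stationary trajectory $z$ with $J(z)\le J(z^0)$.*

**(b)** *This task is PSPACE-hard if $z$ must also be reachable from $z^0$ by a descent chain. In particular, it is PSPACE-hard to locate within $\varepsilon$ the iterate at which SCvx-fast first passes its stopping test, under any tie-breaking rule.*

**(c)** *For each $n\ge2$ there is an input of size polynomial in $n$ on which every descent chain from $z^0$ to an $\varepsilon$-stationary trajectory has at least $2^n$ steps.*

*Proof.* Given an ITER circuit, apply Section 3.4 to the programs of Section 3.3, with

$$\eta=\eta_0,\qquad \omega=\tau\eta/N>0,\qquad \varepsilon=\tau\rho/(2B).$$

Let $z^0$ be the ideal trajectory with input $(\Lambda a_0,\Lambda a_0,-3.5)$. All these data are computable in polynomial time.

This input avoids every zone. For $\Pi_1$, this follows from Lemma 3.1, because the point lies below the teeth and $w_1=-\Lambda\Del(a_0)$. For $\Pi_2$, it follows from $-t>2$. Hence $z^0$ is feasible. By (4),

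$$J(z^0)-J(\bar z)=O(\tau B\eta+NB^2\eta^2)\le\tau B^2\eta .$$

Lemma 4.2 thus applies to every feasible $z$ with $J(z)\le J(z^0)$. Its input lies in the box and is accepted. If $z$ is $\varepsilon$-stationary, Lemma 4.4 rules out a free direction. By Lemma 3.3, $t<0$ and $a$ is a sink.

Since $\varepsilon\le\eta$, a point within $\varepsilon$ of $z$ determines $x$ to within $3/2$. As $|\xi|\le10.1$, rounding recovers $a$. Part 1 of Lemma 2.1 now gives (a).

For the remaining claims, give each feasible trajectory with $J\le J(z^0)$ the label $a$ if $t\le0$, and the label $b$ if $t>0$. Consider a segment of a descent chain. By convexity of $J$, all its points have accepted inputs. The input is affine along the segment.

By continuity and part 1 of Lemma 3.1, $a$ is constant on the subsegment where $t\le0$. Likewise, $b$ is constant where $t\ge0$. By part 3 of Lemma 3.2, the labels of the two endpoints are therefore equal or adjacent in the forest.

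The chain starts with label $a_0$. So it can reach an $\varepsilon$-stationary trajectory only at the sink of the tree of $a_0$, and it needs at least as many steps as the distance to that sink. Parts 2 and 3 of Lemma 2.1 give (b) and (c). ∎

### 4.3 Local Optima

For true local optima we can drop the condition $J(z)\le J(z^0)$ and prove a stronger form of hardness. The price is zero clearance.

**Theorem 4.2 (Hardness of local optimality).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an instance of Problem 2.1, a feasible trajectory, and $\varepsilon>0$ in binary, always returns a point within $\varepsilon$ of some local optimum.*

*Proof.* Let $A\subset\{0,\dots,2^\ell-1\}$ now be the set of satisfying assignments of a Boolean circuit. Put $H=0$ on $A$ and $H=-2^{\ell+1}$ elsewhere.

Let $\Pi_2$ be empty. Let $\Pi_1$ act on $(m,w)=(x,y)$ as follows:

1. an entry test that leaves $0\le x,y\le X$;
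2. Lock, with the condition $t\le2$ deleted from its zones;
3. Eval$(H)$;
4. a test with the zone $\{w\ge3X/2\}$.

Suppose an input $x=\Lambda a+\xi$, with $0\le x,y\le X$, is accepted with tolerance $0.01$. By Lemma 3.1, $|\xi|\le10.1$ and $a\in A$.

Now multiply every constant term in every shear and zone by $t$. The program becomes positively homogeneous, and its run is unchanged at $t=1$. Take $\sigma=1/(300X)$, so that acceptance at $t=1$ implies acceptance by the original program with tolerance $0.01$.

Apply Section 3.4 with $\omega=0$. Every room is a cone intersected with $[-1,1]^3$. The instance does not depend on $\eta$, so we may use Lemmas 4.2–4.4 with any $\eta\in(0,\eta_0]$.

The trajectory $\bar z$ is feasible, and so is the segment joining it to any feasible trajectory. Since $J$ is convex, every local optimum $z$ satisfies $J(z)\le J(\bar z)$.

Let $T(z)=\frac32q_3$, where $q$ is the node read by the entry stage. The entry test gives $T(z)\ge0$. We make two observations about a feasible $z$ with $J(z)\le J(\bar z)$.

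- If $T(z)=0$, the input is zero for every $\eta$. Letting $\eta\to0$ in Lemma 4.2 gives $z=\bar z$.
- If $0<T(z)\le\eta_0$, take $\eta=T(z)$. The input is then $(x,y,1)$ with $0\le x,y\le X$. It is accepted, so $a\in A$.

**Case 1: $A$ is empty.** Suppose a local optimum has $T>0$. Moving it toward $\bar z$ preserves feasibility and the bound $J\le J(\bar z)$, and brings $T$ into $(0,\eta_0]$. This contradicts the second observation. Hence every local optimum has $T=0$.

**Case 2: $A$ is nonempty.** For $a\in A$, put $d=(\Lambda a,1,1)$. This vector satisfies (1). The ideal trajectory with input $d$ is feasible. By homogeneity, its deviation from $\bar z$ is a variation with rate $d$. Lemma 4.3 then shows that $\bar z$ is not a local optimum.

Suppose a local optimum has $0<T\le\eta_0$. Take $\eta$ and $a$ from the second observation. The run is regular by Lemma 3.1, and only facets of the entry and lock tests can be near.

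The direction $d=(\Lambda a,1,1)$ satisfies all the homogeneous entry inequalities. At the lock test $m=x-\Lambda at$, so $\dot m=0$, while the allowed interval $|m|\le10t$ widens. Thus $d$ is free, and Lemma 4.4 contradicts local optimality. Hence every local optimum has $T>\eta_0$.

A local optimum exists by compactness. Supply $\bar z$ as the feasible trajectory and set $\varepsilon=\eta_0/4$. The output determines $T$ to within $3\eta_0/8$, which distinguishes the two cases and decides satisfiability. ∎

## 5 Conclusions

For the sampled minimum-fuel problem with overlapping convex keep-out zones, settling for a local optimum does not give an algorithm polynomial in the input size and $\log(1/\varepsilon)$, unless $\mathrm P=\mathrm{NP}$. Passing the stopping test of SCvx-fast without increasing the fuel is already PLS-hard, and feasible descent methods can need $2^n$ steps on inputs of size polynomial in $n$. All of this holds for one fixed linear vehicle in three dimensions.

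A worst-case guarantee of that kind must therefore use more than convexity of the zones and linearity of the dynamics. Our proofs do not cover pairwise disjoint zones, planar motion, or avoidance enforced between samples.
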